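# Quadratic M-convex Function Minimization over Integer Points by Laminar Approximation —Embedding Theorem and Algorithm—

Claude

*Autonomous unpublished manuscript*

**Abstract**

An M-convex function in real variables need not remain M-convex on the integer lattice. Its integer minimizers are known to lie near its real minimizers, but this does not tell us how to find them. We study the problem for strictly convex quadratic M-convex functions in $n$ variables, normalized to have minimum zero. We prove that every such function is majorized by $\lceil n\ln n\rceil$ laminar convex functions whose average exceeds it, at every point, by a factor of at most $\mathrm{O}((\log n\log\log n)^2)$. A factor $\Omega(\log n)$ is necessary in the worst case. Equivalently, every electrical network embeds probabilistically into dominating trees, with polylogarithmic distortion of the energy of every demand vector. We deduce a randomized polynomial-time algorithm that solves the integer problem within a factor $\mathrm{O}((\log n\log\log n)^2)$, and we show that the problem is NP-hard to approximate within some constant factor.

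## 1 Introduction

Discrete convex analysis [17] has two notions of M-convexity, one in integer variables and one in real variables. Moriguchi, Shioura, and Tsuchimura [16] minimize a function of the first kind by relaxing it to one of the second kind; see [12] for a recent development of this approach. Their proximity theorem also covers the opposite situation, in which a function of the second kind is to be minimized over integer points. Their algorithm does not cover it, because restriction to a lattice can destroy the exchange property [16, Remark 2.4], [18]. The present paper treats this situation for quadratic functions.

**Quadratic M-convex Function Minimization** Let $N=\{1,\dots,n\}$, and let $\chi_i$ be the $i$th unit vector. A function $g:\mathbf Z^n\to\mathbf R\cup\{+\infty\}$ is *M-convex* if, whenever $g(x),g(y)$ are finite and $x(i)>y(i)$, some $j$ with $x(j)<y(j)$ satisfies

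$$g(x)+g(y)\ge g(x-\chi_i+\chi_j)+g(y+\chi_i-\chi_j).$$

A convex function on $\mathbf R^n$ is M-convex if the same holds with all sufficiently small steps in place of the unit step.

Let $G=(N,E)$ be a connected simple graph with conductances $c_e>0$, and let $L$ be its Laplacian, with pseudoinverse $L^+$. The *energy form* of this network is

$$q(z)=z^\top L^+z\qquad (z\in H),\qquad H=\{z\in\mathbf R^n\mid z(N)=0\},$$

where $z(A)=\sum_{i\in A}z(i)$. By Murota–Shioura [19], a strictly convex quadratic function on a hyperplane $x(N)=r$ is M-convex in real variables exactly when it equals $q(x-a)$ plus a constant, for some network and some $a$ with $a(N)=r$. We discard the constant and consider, for an integer $r$, the problem

$$\text{(QMC)}\qquad\text{Minimize}\quad q(y-a)\qquad\text{subject to}\quad y(N)=r,\ y\in\mathbf Z^n.$$

The continuous relaxation has optimal solution $a$ and value zero. An approximation ratio for (QMC) therefore refers to the loss caused by integrality.

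**Example 1.1 (Allocation with Resistive Loss).** Suppose that $r$ indivisible units of supply are placed on the vertices of a resistive network, and that vertex $i$ consumes $a(i)$. Then $q(y-a)$ is the power lost in transmission. This is a resource allocation problem with a nonseparable objective. □

**Example 1.2 (Closest Vector Problem).** The problem (QMC) asks for a closest vector in the lattice $H\cap\mathbf Z^n$ under the norm $\sqrt q$. These lattices are the duals of the lattices of Voronoi's first kind. Polynomial-time algorithms are known for lattices of Voronoi's first kind [15] and, more generally, for zonotopal lattices [14]. For arbitrary lattices, approximation within $n^{c/\log\log n}$ is NP-hard for some $c>0$ [5]. □

**Laminar Approximation** A *laminar form* is a function

$$h(z)=\sum_{A\in\mathcal F}\ell_A\,z(A)^2\qquad(z\in H),$$

where $\mathcal F\subseteq2^N$ is a laminar family and all $\ell_A\ge0$. It is the energy of $z$ in the tree of $\mathcal F$, with resistances $\ell_A$. The function $y\mapsto h(y-a)$ is M-convex in integer variables [17, Section 6.3], and it can be minimized in polynomial time by the algorithm of [16].

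By Hirai–Murota [9], the form $q$ is itself M-convex on the lattice only when the effective resistances form a tree metric. We ask how well an arbitrary energy form can be replaced by laminar ones.

**Our Results** The main theorem gives laminar forms $h_1,\dots,h_T$ with

$$q\le h_t\quad(t=1,\dots,T),\qquad \frac1T\sum_{t=1}^Th_t\le \mathrm O\big((\log n\log\log n)^2\big)\,q$$

on all of $H$ (Theorem 2.1). On the square grid, the factor must be $\Omega(\log n)$ (Theorem 2.3).

Together with the proximity theorem of [16], this yields a randomized polynomial-time $\mathrm O((\log n\log\log n)^2)$-approximation for (QMC) (Theorem 3.3). In Example 1.2, the distance is thus approximated within $\mathrm O(\log n\log\log n)$. We know of no earlier polylogarithmic guarantee. If the ratio between conductances is polynomially bounded, an integral submodular constraint and nonnegative convex costs may be added (Theorem 3.1). Unless P = NP, (QMC) has no polynomial-time approximation scheme (Theorem 3.4).

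The main theorem is an analogue, for electrical energy, of the tree embeddings for distances by Bartal [3] and Fakcharoenphol–Rao–Talwar [7], and for congestion by Räcke [21]. The closest work we know is that of Maggs et al. [13], who use a single Räcke tree as a preconditioner. Their bound depends on the lengths of routing paths and can be polynomial in $n$. Englert–Räcke [6] treat $\ell_p$ costs for oblivious routing. They bound the cost of an average of tree routings, whereas we need the average of the costs, since each integer problem is solved on one tree.

Our cluster hierarchy follows the ideas of Räcke [21], Harrelson–Hildrum–Rao [8], and Räcke–Shah [22]; the factor $\log n\log\log n$ for cuts is that of [22]. We add two ingredients. First, clusters are tested by semidefinite programs, which avoids the loss incurred by approximating sparsest cuts. Second, a pruning of the hierarchy lets us turn its capacities into resistances at a constant loss. The final averaging follows the scheme of Charikar et al. [4], with matrix multiplicative weights [2].

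Section 2 states the embedding theorems, and Section 3 derives the algorithms and the hardness result. The embedding theorems are proved in Section 4. Section 5 discusses what is left open.

**Definitions and Notation** We assume $n\ge4$, and in algorithmic statements the data are rational. Put $U=\max_ec_e/\min_ec_e$. For $P\subseteq N$, let $E[P]$ be the set of edges inside $P$ and $\partial P$ the set of edges leaving $P$. For a potential $\varphi$, write

$$\mathcal E_P(\varphi)=\sum_{vw\in E[P]}c_{vw}(\varphi_v-\varphi_w)^2,\qquad \mathcal E=\mathcal E_N .$$

We use the Dirichlet and Thomson principles:

$$q(z)=\max_{\mathcal E(\varphi)>0}\frac{\langle z,\varphi\rangle^2}{\mathcal E(\varphi)}=\min\Big\{\sum_{e\in E}\frac{\xi_e^2}{c_e}\ \Big|\ \xi\text{ is a flow with boundary }z\Big\}.\tag{1.1}$$

For $z\ne0$ the maximum is attained at $L^+z$. The minimum is attained by the *electrical flow* $\xi(z)$, which is acyclic and linear in $z$.

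## 2 Embedding Theorems

**Theorem 2.1.** *There is a function $\alpha=\alpha(n)=\mathrm O((\log n\log\log n)^2)$ with the following property. For every energy form $q$, there exist laminar forms $h_1,\dots,h_T$, where $T=\lceil n\ln n\rceil$, such that*

$$q(z)\le h_t(z)\quad(t=1,\dots,T),\qquad \frac1T\sum_{t=1}^Th_t(z)\le\alpha\,q(z)\qquad(\forall z\in H).$$

*They can be computed in expected time polynomial in the input size and $U$.*

*Proof.* See Sections 4.1 and 4.2. □

The factor $\alpha$ does not depend on $U$. The forms depend on $q$ alone, so they serve for every target $a$ and every feasible region.

**Corollary 2.2.** *Let $Y$ be a subset of the hyperplane $x(N)=r$, and let $g:Y\to\mathbf R$ be nonnegative. Suppose that $y_t$ minimizes $h_t(y-a)+g(y)$ over $Y$ for each $t$. Then*

$$\min_t\{q(y_t-a)+g(y_t)\}\le\alpha\inf_{y\in Y}\{q(y-a)+g(y)\}.$$

*Proof.* For every $y\in Y$ and every $t$, the left-hand side is at most $h_t(y-a)+g(y)$. Average over $t$. □

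The factor cannot be made constant, however many forms are used.

**Theorem 2.3.** *Let $q$ be the energy form of the $k\times k$ grid with unit conductances, where $k$ is odd and $n=k^2$. If a random laminar form $h$ always satisfies $h\ge q$, and $\mathbf E\,h\le\alpha' q$, then $\alpha'=\Omega(\log n)$.*

*Proof.* See Section 4.3. □

## 3 Algorithms Based on Laminar Approximation

### 3.1 Basic Algorithm

We first allow an additional term $g$ in the objective. Let $g$ be a nonnegative integer-valued M-convex function on $\mathbf Z^n$, with bounded effective domain in the hyperplane $y(N)=r$. It is given by a value oracle, a point of its domain, and bounds in binary on its domain and values. For instance, $g$ may be a nonnegative integer-valued separable convex cost on an integral base polytope.

**Laminar Approximation Algorithm:**

**Step 1:** Compute the forms $h_1,\dots,h_T$ of Theorem 2.1.

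**Step 2:** For each $t$, find an integer minimizer $y_t$ of $h_t(y-a)+g(y)$.

**Step 3:** Output the $y_t$ with the least value of $q(y_t-a)+g(y_t)$.

After clearing denominators, Step 2 is an M-convex intersection problem, which is solvable in polynomial time [10]. For (QMC), where $g$ is absent, the algorithm of [16] suffices, started from the continuous minimizer $a$. Corollary 2.2 now gives the following.

**Theorem 3.1.** *The algorithm finds an $\alpha$-approximate integer minimizer of $q(y-a)+g(y)$, or of $q(y-a)$ when $g$ is absent. Its expected running time is polynomial in the input size and $U$.*

### 3.2 Arbitrary Conductances

For (QMC), proximity removes the dependence on $U$.

**Theorem 3.2 ([16, Corollary 2.2]).** *Let $f$ be a closed proper M-convex function on $\mathbf R^n$. If $y_*$ minimizes $f$ over the integer points of its effective domain, then some real minimizer $x_*$ satisfies $\|x_*-y_*\|_\infty<n-1$.*

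Let OPT denote the optimal value of (QMC). We may assume that some $a(i)$ is not an integer. By (1.1) with $\varphi=\chi_i$, we have $\mathrm{OPT}\ge\operatorname{dist}(a(i),\mathbf Z)^2/L_{ii}$. Any feasible point gives an upper bound. Hence we can list polynomially many powers of two, one of which, $\Lambda$, satisfies $\Lambda/2<\mathrm{OPT}\le\Lambda$.

Take $\alpha$ to be an integer and put $M=9\alpha n^6$. For each candidate $\Lambda$, do the following.

1. Multiply all conductances by $\Lambda$.
2. Replace each conductance by the nearest point of $[1/(n^4M),\,M]$.
3. Run the laminar approximation algorithm on the resulting network.

Return the output that is best for the original objective.

**Theorem 3.3.** *This procedure runs in expected polynomial time and finds a feasible solution $y$ of* (QMC) *with $q(y-a)\le68\alpha\cdot\mathrm{OPT}$.*

*Proof.* The modified networks have polynomially bounded $U$, which gives the running time.

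Consider the correct $\Lambda$. Let $c$, $q$, $\mathcal E$ refer to the network after step 1, so that $1/2<\mathrm{OPT}\le1$. Let $q'$, $\mathcal E'$ refer to the network after step 2. Let $y_*$ be optimal for $q$.

By Theorem 3.2 and acyclicity, the electrical flow of $y_*-a$ is at most $n^2$ on each edge. Using this flow in the modified network gives $q'(y_*-a)\le1+|E|n^4/M\le2$. So the output $y$ satisfies $q'(y-a)\le2\alpha$, and the integer vector $z=y-y_*$ satisfies $q'(z)\le8\alpha$.

Let $\mathcal C$ be the set of components of the graph formed by the edges with $c_e\ge1/M$. On each other edge, the electrical flow of $z$ in the modified network is at most $\sqrt{8\alpha/M}<n^{-3}$. Thus $|z(C)|<1$, and hence $z(C)=0$, for all $C\in\mathcal C$.

We show that $q(z)\le2q'(z)$. Assume $z\ne0$ and put $\varphi=L^+z$. Let $I$ be the union of the intervals $[\min_C\varphi,\max_C\varphi]$ over $C\in\mathcal C$. Summing along a spanning forest shows that $I$ has length at most $n\sqrt{M\mathcal E(\varphi)}$.

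Let $F:\mathbf R\to\mathbf R$ be continuous with slope 1 on $I$ and slope 0 elsewhere, and put $\psi=F\circ\varphi$. Then $\psi-\varphi$ is constant on each $C$, so $\langle z,\psi\rangle=\langle z,\varphi\rangle$. No conductance was raised by more than $1/(n^4M)$, and therefore

$$\mathcal E'(\psi)\le\mathcal E(\varphi)+|E|\,\frac{n^2M\mathcal E(\varphi)}{n^4M}\le2\mathcal E(\varphi).$$

By (1.1), $q(z)\le2q'(z)\le16\alpha$. Finally,

$$q(y-a)\le2q(z)+2\,\mathrm{OPT}\le34\alpha\le68\alpha\cdot\mathrm{OPT}.\qquad\square$$

### 3.3 Hardness

**Theorem 3.4.** *For some constant $\delta>0$, it is NP-hard to approximate* (QMC) *within a factor $1+\delta$, even if $U$ is bounded by a constant.*

*Proof.* Take a cubic graph on the vertices $1,\dots,k$, with adjacency matrix $J$ and maximum cut size $\omega$. It is NP-hard to approximate $\omega$ within some constant factor [1].

Fix $0<\varepsilon\le1/6$ and put $n=k+1$. Give the edges of the graph conductance $\varepsilon$, and join every vertex to vertex $n$ with conductance $1-3\varepsilon$. Let $r=0$ and $a=(1/2,\dots,1/2,-k/2)$. Then OPT is the minimum of $x^\top(I-\varepsilon J)^{-1}x$ over $x\in(\mathbf Z+\frac12)^k$. We have

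$$(I-\varepsilon J)^{-1}=I+\varepsilon J+\varepsilon^2J^2(I-\varepsilon J)^{-1},$$

and the last term is positive semidefinite with norm at most $18\varepsilon^2$.

For $s=\operatorname{sign}(x)/2$ we have $2|x_vx_w-s_vs_w|\le(x_v^2-\frac14)+(x_w^2-\frac14)$. Since $3\varepsilon\le1$, it follows that $x^\top(I+\varepsilon J)x\ge s^\top(I+\varepsilon J)s$. Hence

$$0\le\mathrm{OPT}-\Big(\frac k4+\varepsilon\Big(\frac{3k}4-\omega\Big)\Big)\le5\varepsilon^2k .$$

As $\mathrm{OPT}\le k$, a $(1+\varepsilon^2)$-approximation determines $\omega$ within $6\varepsilon k$. Since $\omega\ge3k/4$, a sufficiently small constant $\varepsilon$ proves the theorem. □

## 4 Proofs

We use the algorithmic form of the little Grothendieck inequality. The following statement is Nesterov's $\pi/2$ theorem combined with semidefinite duality. The constant is relaxed to 2 to allow for numerical error.

**Theorem 4.1 ([20]).** *Given a rational positive semidefinite matrix $Q$, one can compute in expected polynomial time a diagonal matrix $D\succeq Q$ and a vector $s$ with entries $\pm1$ such that $\operatorname{tr}D\le2\,s^\top Qs$.*

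### 4.1 A Hierarchy of Clusters

Fix arbitrary auxiliary *capacities* $u_e>0$, and put

$$m(P)=\sum_{e\in E[P]}\frac{u_e^2}{c_e},\qquad m=m(N),\qquad\beta_A=u(\partial A).$$

A *hierarchy* is a laminar family of nonempty sets that contains $N$ and all singletons. We call its members *clusters* and view it as a tree rooted at $N$.

**Lemma 4.2.** *For some $K=\mathrm O(\log n\log\log n)$ depending only on $n$, there is a hierarchy such that*

$$z\in H,\quad|z(A)|\le\beta_A\ \text{ for all clusters }A\qquad\Longrightarrow\qquad q(z)\le K^2m.\tag{4.1}$$

*It can be computed in expected time polynomial in the input size and $u_{\max}/u_{\min}$.*

*Proof.* For $v\in P$, let $b_P(v)$ be the total capacity of the edges from $v$ to $N\setminus P$. For $S\subseteq P$, let $d_P(S)$ be the total capacity between $S$ and $P\setminus S$. Put

$$V_P(\varphi)=\sum_{vw\in E[P]}u_{vw}|\varphi_v-\varphi_w|,\qquad\|\varphi\|_P=\sqrt{m(P)\,\mathcal E_P(\varphi)}.$$

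By the Cauchy–Schwarz inequality, $V_P(\varphi)\le\|\varphi\|_P$.

A *median* of $\varphi$ on $P$ is a number $t$ such that $\{\varphi>t\}$ and $\{\varphi<t\}$ each contain at most half of $P$. The associated *level sets* in $P$ are $S_\theta=\{\varphi>\theta\}$ for $\theta>t$ and $S_\theta=\{\varphi<\theta\}$ for $\theta<t$. They have size at most $|P|/2$. For any weights $b\ge0$ on $P$,

$$\int b(S_\theta)\,d\theta=\sum_{v\in P}b(v)|\varphi_v-t|,\qquad\int d_P(S_\theta)\,d\theta=V_P(\varphi).\tag{4.2}$$

Write $\bar\varphi_b$ for the $b$-weighted mean of $\varphi$, chosen arbitrarily if $b=0$.

**Claim 1:** Let $G[P]$ be connected with $|P|\ge2$, and let $b\ge0$ and $\rho>0$. In expected polynomial time we can do one of the following:

- *(pass)* certify that $\sum_{v\in P}b(v)|\varphi_v-\bar\varphi_b|\le3\rho\|\varphi\|_P$ for all $\varphi$;
- *(fail)* find $\varphi$ such that $\sum_{v\in P}b(v)|\varphi_v-t|>\rho\|\varphi\|_P$ for all $t\in\mathbf R$.

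[Proof of Claim 1] Assume $b\ne0$. For $s\in\{\pm1\}^P$, put $z_s=\sum_vs_vb(v)(\chi_v-b/b(P))$. Then

$$\sum_vb(v)|\varphi_v-\bar\varphi_b|=\max_s\langle z_s,\varphi\rangle .$$

Let $q_P$ be the energy form of $G[P]$. By (1.1), the largest ratio of this sum to $\|\varphi\|_P$ is $\max_s\sqrt{q_P(z_s)/m(P)}$.

Since $q_P(z_s)$ is a positive semidefinite form in $s$, Theorem 4.1 finds an $s$ that attains this maximum within a factor $\sqrt2$. If the value found is at most $2\rho$, we pass. Otherwise, the electrical potential $\varphi$ of $z_s$ in $G[P]$ has ratio greater than $2\rho$. We then fail with this $\varphi$, because $\sum_vb(v)|\varphi_v-\bar\varphi_b|\le2\sum_vb(v)|\varphi_v-t|$ for every $t$. [End of Claim 1]

We construct the hierarchy from the top. Each child will contain at most half of its parent. Put $\lambda=1+\ln\log_2n$. For a child $A$ of $P$, put $k_A=\log_2(|P|/|A|)\ge1$, and put $k_N=1$. With $\kappa_A=\lceil16\lambda k_A\rceil$, telescoping gives

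$$\sum_{A\ni v}\kappa_A\le17\lambda(1+\log_2n)\qquad(v\in N).\tag{4.3}$$

We maintain the invariant that every cluster $P$ induces a connected subgraph and satisfies

$$\sum_{v\in P}b_P(v)|\varphi_v-t|\le15\kappa_P\|\varphi\|_P\qquad\text{for all }\varphi\text{ and all medians }t\text{ of }\varphi\text{ on }P.\tag{4.4}$$

This is trivial for $N$ and for singletons.

Let $P$ be a cluster with $|P|\ge2$. We find its children by local search over partitions $\mathcal A$ of $P$ into parts of size at most $|P|/2$, starting from the singletons. For $v\in A\in\mathcal A$, put $w(v)=b_A(v)$. There are two moves.

- *Split.* Suppose that $S\subset A\in\mathcal A$ satisfies $0<|S|\le3|A|/4$ and $b_A(S)\ge\kappa_Ad_A(S)$. Replace $A$ by $S$ and $A\setminus S$.
- *Merge.* Suppose that $S\subset P$ satisfies $0<|S|\le|P|/2$ and $w(S)\ge3b_P(S)+6d_P(S)$. Remove the vertices of $S$ from their parts, and make $S$ a new part.

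**Claim 2:** Any sequence of moves has length $\mathrm O(n|E|\,u_{\max}/u_{\min})$.

[Proof of Claim 2] For $1\le s\le|P|/2$, put $\gamma(s)=2-\lambda^{-1}\ln\log_2(|P|/s)$. This function is increasing and takes values in $[1,2]$. If $s\le3|A|/4$, then

$$\gamma(|A|)-\gamma(s)\ge\frac1\lambda\ln\Big(1+\frac{0.4}{k_A}\Big)\ge\frac1{4\lambda k_A}.$$

Consider $\Phi=\sum_{A\in\mathcal A}\gamma(|A|)\,u(\partial A)\le4|E|u_{\max}$. A split changes $\Phi$ by at most $4d_A(S)-b_A(S)/(4\lambda k_A)\le0$.

To analyze a merge, view $\Phi$ as a sum over the ordered adjacent pairs $(v,x)$ with $v\in P$ and $x$ outside the part of $v$. There are four kinds of pairs.

- Pairs inside $S$ cease to contribute. Their total capacity was at least $w(S)-b_P(S)-d_P(S)$.
- Pairs from $S$ to $N\setminus P$ add at most $b_P(S)$.
- Pairs between $S$ and $P\setminus S$, in either direction, add at most $4d_P(S)$.
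- No other pair increases its contribution.

So $\Phi$ decreases by at least $w(S)-2b_P(S)-5d_P(S)\ge u(\partial S)\ge u_{\min}$. Fewer than $n$ splits can occur consecutively, and the claim follows. [End of Claim 2]

To find a move, first split off a smallest component of any disconnected part. When all parts are connected, apply Tests 1 and 2 to each nonsingleton part $A$, and apply Test 3 to $P$. Start again after every move.

*Test 1.* Apply Claim 1 to $A$ with $b=b_A$ and $\rho=\kappa_A$. On failure, (4.2) gives a level set $S$ with $b_A(S)>\kappa_Ad_A(S)$, and we split.

*Test 2.* Solve the linear program

$$\min\Big\{\langle b_A,\psi\rangle+\kappa_AV_A(\psi)\ \Big|\ \psi\in[0,1]^A,\ \psi(A)\ge|A|/2\Big\}.$$

The test fails if the value is below $b_A(A)/3$. In that case, consider the sets $Z=\{\psi>\theta\}$ for an optimal $\psi$. They have size at least $|A|/4$ for a set of $\theta\in[0,1]$ of measure at least $1/3$. One of these large sets therefore satisfies $b_A(Z)+\kappa_Ad_A(Z)<b_A(A)$. We split with $S=A\setminus Z$.

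*Test 3.* Apply Claim 1 to $P$ with $b=w$ and $\rho=46\kappa_P$. On failure, (4.4) and $\kappa_P\ge6$ give, for a median $t$,

$$\sum_vw(v)|\varphi_v-t|>3\sum_vb_P(v)|\varphi_v-t|+6V_P(\varphi).$$

By (4.2), some level set permits a merge.

By Claim 2, we reach a partition that passes all tests. Its parts become the children of $P$.

**Claim 3:** Each child $A$ satisfies (4.4).

[Proof of Claim 3] Let $t$ be a median on $A$, and put $\bar\varphi=\bar\varphi_{b_A}$. If $t\ne\bar\varphi$, truncate $(\varphi-\bar\varphi)/(t-\bar\varphi)$ to $[0,1]$. The result equals 1 on at least half of $A$, so it is feasible in Test 2. Tests 2 and 1 give

$$b_A(A)\,|t-\bar\varphi|\le3\Big(\sum_vb_A(v)|\varphi_v-\bar\varphi|+\kappa_AV_A(\varphi)\Big)\le12\kappa_A\|\varphi\|_A .$$

Adding the bound of Test 1 yields (4.4). [End of Claim 3]

It remains to prove (4.1). Let $w_P$ be the final weights at a nonsingleton cluster $P$. Given $\varphi\in\mathbf R^n$, let $\varphi_P$ be its $w_P$-weighted mean, and put $\varphi_{\{v\}}=\varphi_v$. Write $\hat A$ for the parent of $A$. On $A$ we have $b_A=w_{\hat A}$, and also $b_A\le w_A$ if $|A|\ge2$. Hence, with $P$ ranging over the nonsingleton clusters,

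$$\begin{aligned}\sum_{A\ne N}\beta_A|\varphi_A-\varphi_{\hat A}|&\le2\sum_P\sum_{v\in P}w_P(v)|\varphi_v-\varphi_P|\\&\le276\sum_P\kappa_P\sqrt{m(P)\,\mathcal E_P(\varphi)}\\&\le276\Big(\sum_P\kappa_Pm(P)\Big)^{1/2}\Big(\sum_P\kappa_P\mathcal E_P(\varphi)\Big)^{1/2}\le K\sqrt{m\,\mathcal E(\varphi)}.\end{aligned}$$

The second inequality is Test 3. The last is (4.3), with $K=276\cdot17\lambda(1+\log_2n)$.

For $z\in H$ we have $\langle z,\varphi\rangle=\sum_{A\ne N}z(A)(\varphi_A-\varphi_{\hat A})$. So (4.1) follows from (1.1). □

### 4.2 Proof of Theorem 2.1

We first turn (4.1) into an inequality between quadratic forms.

**Lemma 4.3.** *For any capacities $u>0$, there is a laminar form $h=\sum_A\ell_Az(A)^2$ with*

$$h\ge q,\qquad\sum_A\ell_A\beta_A^2\le128K^2m.$$

*It can be computed in expected time polynomial in the input size and $u_{\max}/u_{\min}$.*

*Proof.* We prune the hierarchy of Lemma 4.2 from the bottom. Singletons and $N$ are kept. For a nonsingleton cluster $P$, let $\mathcal K(P)$ be the family of maximal kept clusters strictly inside $P$, and put $\sigma_P=\sum_{A\in\mathcal K(P)}\beta_A$. If $P\neq N$, keep it exactly when $\beta_P<\sigma_P/2$. Let $\mathcal F$ be the family of kept clusters other than $N$.

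Suppose that $|z(A)|\le\beta_A$ for all $A\in\mathcal F$. Then a discarded cluster $P$ satisfies $|z(P)|\le\sigma_P\le2\beta_P$. By (4.1),

$$z\in H,\quad|z(A)|\le\beta_A\ \ (\forall A\in\mathcal F)\qquad\Longrightarrow\qquad q(z)\le4K^2m.\tag{4.5}$$

From now on only kept clusters are considered, and $A^+$ denotes the parent of $A$ among them. Define probability vectors by

$$\mu_{\{v\}}=\chi_v,\qquad\mu_P=\sum_{A\in\mathcal K(P)}\frac{\beta_A}{\sigma_P}\,\mu_A .$$

Define a linear map $Z:\mathbf R^{\mathcal F}\to H$ by

$$Z(t)=\sum_{A\in\mathcal F}t_A\beta_A(\mu_A-\mu_{A^+})=\sum_P\tau_P\,\mu_P,\qquad\tau_P=t_P\beta_P-\sum_{A\in\mathcal K(P)}t_A\beta_A .$$

Here the first term of $\tau_N$ is zero, and $\mathcal K(\{v\})=\emptyset$. If $z\in H$ and $t_A=z(A)/\beta_A$, then $\tau_P=0$ for every nonsingleton $P$, and so $Z(t)=z$.

Next let $\|t\|_\infty\le1$ and $B\in\mathcal F$. Let $P_1\subset P_2\subset\cdots$ be the proper ancestors of $B$. Then $|\tau_{P_i}|\le\frac32\sigma_{P_i}$ and $\sigma_{P_1}\mu_{P_1}(B)=\beta_B$. The pruning rule gives

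$$\sigma_{P_{i+1}}\mu_{P_{i+1}}(B)=\beta_{P_i}\mu_{P_i}(B)\le\tfrac12\sigma_{P_i}\mu_{P_i}(B).$$

Since $\sum_{P\subseteq B}\tau_P=t_B\beta_B$, we obtain

$$|Z(t)(B)|\le\beta_B+\tfrac32\sum_i\sigma_{P_i}\mu_{P_i}(B)\le4\beta_B .$$

By (4.5), $q(Z(t))\le64K^2m$ on the whole cube $\|t\|_\infty\le1$. Theorem 4.1 now gives numbers $D_A\ge0$ with

$$q(Z(t))\le\sum_AD_At_A^2\quad(\forall t\in\mathbf R^{\mathcal F}),\qquad\sum_AD_A\le128K^2m.$$

Put $\ell_A=D_A/\beta_A^2$ and substitute $t_A=z(A)/\beta_A$. □

We next adapt the capacities to a distribution of demands. Let $z\in H$ be random with $\mathbf E\,q(z)=1$. Put

$$p_e=\frac{\mathbf E\,\xi_e(z)^2}{c_e}+\frac1{|E|},$$

so that $\sum_ep_e=2$. Choose rational $u_e$ with $p_e\le u_e^2/c_e\le2p_e$. Then $m\le4$ and $u_{\max}/u_{\min}\le2\sqrt{|E|U}$.

The number $z(A)$ is a signed sum of the flows on $\partial A$. By Minkowski's inequality, $\mathbf E\,z(A)^2\le\beta_A^2$. Hence the form of Lemma 4.3 satisfies

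$$h\ge q,\qquad\mathbf E\,h(z)\le\alpha_0:=512K^2.\tag{4.6}$$

Finally we average. Substitute $z=L^{1/2}x$ with $x\in H$. Then $q$ becomes the identity operator $I$ on $H$, and each laminar form becomes a positive semidefinite operator on $H$. Put $\eta=1/(2\alpha_0n)$ and $Y_0=0$. For $t=1,\dots,T$, do the following.

1. Put $X_t=\exp(Y_{t-1})/\operatorname{tr}\exp(Y_{t-1})$.
2. Apply (4.6) to a centered random $x$ with covariance $\frac12(X_t+I/(n-1))$. Let $h_t$ be the resulting form and $M_t$ its operator.
3. Put $Y_t=Y_{t-1}+\eta M_t$.

Then $\operatorname{tr}(M_tX_t)\le2\alpha_0$ and $\operatorname{tr}M_t\le2\alpha_0n$. In particular $0\preceq\eta M_t\preceq I$, so $\exp(\eta M_t)\preceq I+2\eta M_t$. By the Golden–Thompson inequality,

$$\operatorname{tr}\exp(Y_t)\le(1+4\eta\alpha_0)\operatorname{tr}\exp(Y_{t-1}).$$

Thus the largest eigenvalue of $\sum_tM_t$ is at most $\eta^{-1}\ln n+4\alpha_0T\le6\alpha_0T$. This gives the required inequalities with $\alpha=6\alpha_0$.

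The matrices $X_t$ enter only through the capacities $u_e$, which are needed only within a constant factor. Polynomial precision therefore suffices, and Theorem 2.1 is proved.

### 4.3 Proof of Theorem 2.3

We compare traces on $H$. The nonzero Laplacian eigenvalues of the grid are

$$4\sin^2\frac{\pi i}{2k}+4\sin^2\frac{\pi j}{2k}\ \ge\ \frac{4(i^2+j^2)}{n}\qquad(0\le i,j<k,\ (i,j)\ne(0,0)).$$

Hence $\operatorname{tr}q=\mathrm O(n\log n)$. It suffices to show that every laminar form $h\ge q$ has trace $\Omega(n\log^2n)$.

Drop the sets $\emptyset$ and $N$, replace each set of size above $n/2$ by its complement, and combine duplicates. This preserves both $h$ and laminarity. Then

$$\operatorname{tr}h=\sum_A\ell_A|A|\Big(1-\frac{|A|}n\Big)\ge\frac12\sum_A\ell_A|A|.\tag{4.7}$$

Each of the two coordinate functions $\varphi$ of the grid has $\mathcal E(\varphi)\le n$. By (1.1), $\langle z,\varphi\rangle^2\le n\,h(z)$ on $H$. So there are numbers $\theta_A$ with $\sum_A\theta_A^2\le n$ and $\langle z,\varphi\rangle=\sum_A\theta_A\sqrt{\ell_A}\,z(A)$ on $H$.

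Combining the two coordinates, we obtain a point $p\in\mathbf R^2$ and vectors $\delta_A\in\mathbf R^2$ such that each grid point $v$ equals $p+\sum_{A\ni v}\delta_A$. By the Cauchy–Schwarz inequality,

$$\sum_A\|\delta_A\|_2\sqrt{|A|}\le\Big(2n\sum_A\ell_A|A|\Big)^{1/2}.\tag{4.8}$$

These vectors draw the tree of the family in the plane, with root $p$ and one segment $\delta_A$ for each set $A$. For $1\le s\le n/100$, let $\Gamma_s$ consist of $p$ and the segments with $|A|>s$. It is a connected drawing of a subtree, with total length $\Lambda_s=\sum_{|A|>s}\|\delta_A\|_2$.

By following an Euler tour, we can cover $\Gamma_s$ by at most $2\Lambda_s/\sqrt s+1$ discs of radius $\sqrt s$. A disc of radius $2\sqrt s$ contains at most $25s$ grid points. So at most $50\Lambda_s\sqrt s+25s$ grid points lie within distance $\sqrt s$ of $\Gamma_s$.

If $\Lambda_s\sqrt s<n/200$, then at least $n/2$ grid points are farther than $\sqrt s$ from $\Gamma_s$. Each of them is joined to $\Gamma_s$ by the segments of the sets of size at most $s$ that contain it. Hence $\sum_{|A|\le s}\|\delta_A\|_2|A|\ge n\sqrt s/2$. In either case,

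$$\sum_A\|\delta_A\|_2\min\Big\{\sqrt s,\frac{|A|}{\sqrt s}\Big\}\ge\frac n{200}.$$

Sum this over $s=4^j\le n/100$, using $\sum_j\min\{2^j,|A|2^{-j}\}\le4\sqrt{|A|}$. We find that the left-hand side of (4.8) is $\Omega(n\log n)$. By (4.7) and (4.8), $\operatorname{tr}h=\Omega(n\log^2n)$, which proves Theorem 2.3.

## 5 Concluding Remarks

**Remark 5.1.** Theorem 3.3 cannot be extended to all M-convex functions given by an oracle. Partition the ground set of a matroid into pairs $E_1,\dots,E_n$, and take the convex hull of the vectors $(|B\cap E_i|/2)_{i\in N}$ over all bases $B$. This is a base polyhedron, so its indicator function is M-convex in real variables. It contains an integer point exactly when some base is a union of pairs. Deciding this needs exponentially many independence queries [11]. □

**Remark 5.2.** Two gaps remain. The best factor in Theorem 2.1 lies between $\Omega(\log n)$ and $\mathrm O((\log n\log\log n)^2)$, and we have not determined it. Also, Theorem 2.3 limits only the method of laminar majorants. It does not exclude a constant-factor approximation for (QMC) by other means. □
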